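# BI-LIPSCHITZ REMOVAL OF CONSTRAINTS IN VARIATIONAL INEQUALITIES: HILBERT SPACE IS EQUIVALENT TO A HALF-SPACE, AND ITS BALL TO ITS SPHERE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Error bounds for the extended general variational inequalities are obtained under the assumption that the operator $h$ in the constraint $h(u)\in K$ is bi-Lipschitz. We show that in a separable infinite-dimensional real Hilbert space $H$ such an operator can map the whole space onto a closed half-space. It follows that the closed unit ball of $H$ is bi-Lipschitz equivalent to the unit sphere, and that the positive cones of $\ell_2$ and $L_2(0,1)$ are bi-Lipschitz equivalent to $H$. For strongly monotone Lipschitz problems on these cones, the regularized gap function thus becomes an unconstrained merit function with a global error bound. We also construct a bi-Lipschitz operator which is the identity outside a bounded set and omits an open ball.

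**AMS Subject Classification:** 46B80, 47J20, 90C33

**Key Words:** extended general variational inequalities, merit functions, bi-Lipschitz equivalence, invariance of domain

## 1. Introduction

Let $K$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $F:K\to H$. The variational inequality VI$(F,K)$ asks for a point $x\in K$ with

$$\langle Fx,y-x\rangle\ge 0,\quad \forall\, y\in K.$$

It is a complementarity problem if $K$ is a cone, and an equation if $K=H$. Noor [8] introduced the extended general variational inequality, EGVI for short: given $T,g,h:H\to H$, find $u\in H$ with $h(u)\in K$ and

$$\langle Tu,g(v)-h(u)\rangle\ge 0,\quad \forall\, v\in H:\ g(v)\in K. \tag{1}$$

A main purpose of merit functions is to replace such problems by unconstrained minimization. The regularized gap function of Fukushima [3] must still be minimized over $K$. The D-gap function of Peng [11] has no constraint, but it needs values of $F$ outside $K$. Sun [12] studied both functions for (1), assuming that $H$ is finite-dimensional and that $h$ is Lipschitz continuous and strongly nonexpanding, that is,

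$$\sigma\|u-v\|\le\|h(u)-h(v)\|\le\delta\|u-v\|,\quad \forall\, u,v\in H, \tag{2}$$

with $\sigma,\delta>0$. Condition (2) suggests two questions.

1. Can an operator satisfying (2) map $H$ onto a closed convex set $K\ne H$? The constraint $h(u)\in K$ would then disappear, while error bounds would survive.
2. Must an operator satisfying (2) be onto if it is the identity outside a bounded set? Such a condition could then replace finite dimension in existence theorems for (1).

In finite dimensions, invariance of domain gives the answers no and yes. In infinite dimensions the topological obstruction disappears: Klee [5] showed that $\ell_2$, its closed unit ball and its unit sphere are homeomorphic. Homeomorphisms, however, do not preserve error bounds.

In the Lipschitz category, the closest earlier result is that the ball admits a Lipschitz retraction onto the sphere (Nowak [9], Benyamini and Sternfeld [2]). Whether the ball and the sphere of Hilbert space are bi-Lipschitz equivalent is a long-standing problem of nonlinear functional analysis, see [1, Chapter 9] and Nahum [7]. We know of no earlier solution. As we shall see, it reduces to the first question for a half-space.

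In this paper, for separable infinite-dimensional $H$, we answer the first question positively and the second negatively. We prove that:

- $H$ is bi-Lipschitz equivalent to a closed half-space (Theorem 1);
- its ball is bi-Lipschitz equivalent to its sphere (Theorem 2);
- $H$ is bi-Lipschitz equivalent to the positive cones of $\ell_2$ and $L_2(0,1)$, and to every closed convex cone in $H$ with nonempty interior (Theorem 3);
- on these sets the regularized gap function of a strongly monotone Lipschitz problem gives an unconstrained merit function (Theorem 4);
- $H$ can be mapped onto the complement of an open ball by a bi-Lipschitz operator which is the identity outside a bounded set (Theorem 5).

We do not treat arbitrary closed convex sets, and we do not estimate the constants.

The idea is to consider equations $G(x)A(\xi)=B(\xi)$, where $G(x)$ is an orthogonal operator and $A,B$ take values in the sphere. We choose $G$ so that any plane rotation of its value can be produced by a bounded change of $x$. The solution set is then independent of $A$ and $B$, up to bi-Lipschitz equivalence. For one pair it is $H$, and for another it is the product of $H$ and a sphere. Carrying this out at all scales simultaneously gives Theorem 1.

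Besides the retraction theorem, we use the parallel transport map studied by Terng and Thorbergsson [13], the classical formula for the Hopf map, and a Lipschitz version of Kuiper's argument [6] for the contractibility of the orthogonal group.

Section 2 collects the auxiliary results. Section 3 contains the main theorem and its consequences.

## 2. Preliminaries

From now on $H$ is real, separable and infinite-dimensional. Its closed unit ball and unit sphere are $B_H$ and $S_H$, and $O(H)$ is its orthogonal group. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_2$ is the Hilbert–Schmidt norm. The letter $C$ denotes positive constants which may change from line to line and never depend on the variable points.

**Definition 1.** Two metric spaces $Y,Y'$ are *bi-Lipschitz equivalent*, written $Y\cong Y'$, if there is a Lipschitz bijection $Y\to Y'$ with a Lipschitz inverse.

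**Remark 1.** We shall use the following elementary facts.

(i) A closed quadrant of $R^2$ is bi-Lipschitz equivalent to a closed half-plane.

(ii) A bounded closed convex subset of $H$ with nonempty interior is bi-Lipschitz equivalent to $B_H$, by a radial map.

(iii) Equivalences which fix the origin and have common constants can be applied coordinatewise in $\ell_2$-sums. A single such equivalence can be applied pointwise to square integrable functions.

**Lemma 1.** (see [2], [9]) *There is a Lipschitz retraction of $B_H$ onto $S_H$.*

Rescaling this retraction and extending it radially, we obtain a Lipschitz map

$$c:B_H\to S_H,\qquad c(v)=v/\|v\|\quad\text{for }\|v\|\ge 1/2. \tag{3}$$

Let $\mathfrak s$ be the Hilbert space of skew-symmetric Hilbert–Schmidt operators on $H$. For $p,q\in S_H$ with $\|p-q\|\le1$, put $\theta=\arccos\langle p,q\rangle$ and define $\Omega(p,q)\in\mathfrak s$ by

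$$\Omega(p,q)w=\frac{\theta}{\sin\theta}\big(\langle p,w\rangle q-\langle q,w\rangle p\big).$$

The factor $\theta/\sin\theta$, taken to be $1$ at $\theta=0$, is a smooth function of $\cos\theta\in[1/2,1]$. Hence $\Omega(p,q)$ is bounded and Lipschitz in $(p,q)$. It generates the rotation from $p$ to $q$ in their plane:

$$e^{\Omega(p,q)}p=q. \tag{4}$$

Put $X=L_2([0,1],\mathfrak s)$. For $x\in X$, let $U_x(s)\in O(H)$ solve

$$U_x'(s)=x(s)U_x(s),\qquad U_x(0)=I.$$

The map $U(x)=U_x(1)$ is the parallel transport map. The next lemma is the analogue of its submersion property for compact groups [13].

**Lemma 2.** *The operator $U(x)-I$ is Hilbert–Schmidt, $\|U(x)-U(y)\|_2\le\|x-y\|$, and $U$ is Fréchet differentiable. There are linear isometries $\ell(x):\mathfrak s\to X$ such that*

$$DU(x)[\ell(x)\Omega]=\Omega\,U(x),\qquad \|\ell(x)-\ell(y)\|\le4\|x-y\|.$$

*Proof.* Differentiating $U_y^{-1}U_x$ gives

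$$U_x(s)-U_y(s)=U_y(s)\int_0^sU_y(\tau)^{-1}\big(x(\tau)-y(\tau)\big)U_x(\tau)\,d\tau .$$

Thus $\|U_x(s)-U_y(s)\|_2\le\|x-y\|$ for all $s$, and $y=0$ gives the first assertion. The same identity shows that $U$ is differentiable, with

$$DU(x)[z]=U(x)\int_0^1U_x(s)^{-1}z(s)U_x(s)\,ds .$$

Put $W_x(s)=U_x(s)U(x)^{-1}$ and $(\ell(x)\Omega)(s)=W_x(s)\,\Omega\,W_x(s)^{-1}$. Then $\ell(x)$ is an isometry, and substitution gives the formula for $DU$. The last estimate follows from $\|W_x(s)-W_y(s)\|\le2\|x-y\|$. □

We shall have to deform $U$ to a constant in a Lipschitz way. Kuiper's argument uses compactness to find a subspace on which a family of operators can be made equal to the identity. The following lemma replaces that step.

**Lemma 3.** *Let $\ell_2^+$ be the set of nonnegative sequences $(b_k)_{k\ge1}$ in $\ell_2$. There is a Lipschitz map $a:\ell_2^+\to\ell_2^+$ such that*

$$\|a(b)\|=1,\qquad \sum_{k\ge1}a_k(b)\,b_k\le\frac12 .$$

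*Proof.* Put $\varepsilon=1/4$, $b_0=\varepsilon$ and $\tau_k=(\sum_{j\ge k}b_j^2)^{1/2}$. Let $\chi$ be continuous, equal to $1$ on $[0,\varepsilon]$, equal to $0$ on $[2\varepsilon,\infty)$, and affine in between. For $k\ge1$ define

$$m_k=\min(b_{k-1},\varepsilon),\qquad \tilde a_k=\chi(\tau_k)\,m_k .$$

Let $k_0$ be the first $k\ge1$ with $\tau_k<2\varepsilon$. Then $\tilde a$ is supported on $k\ge k_0$, and

$$\sum_{k\ge k_0}m_k^2\le\varepsilon^2+\tau_{k_0}^2\le5\varepsilon^2. \tag{5}$$

Let $k_1$ be the first $k\ge1$ with $\tau_k\le\varepsilon$. Since $\tau_{k_1-1}\ge\varepsilon$, we have

$$\|\tilde a\|^2\ge\sum_{k\ge k_1}m_k^2\ge\min(\varepsilon^2,\tau_{k_1-1}^2)=\varepsilon^2 .$$

Take a second sequence $b'$. By symmetry we may assume $k_0\le k_0'$. Write

$$\tilde a_k-\tilde a_k'=\big(\chi(\tau_k)-\chi(\tau_k')\big)m_k+\chi(\tau_k')(m_k-m_k').$$

The first term vanishes for $k<k_0$, and $|\tau_k-\tau_k'|\le\|b-b'\|$ for all $k$. Hence (5) gives $\|\tilde a-\tilde a'\|\le(\sqrt5+1)\|b-b'\|$.

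Therefore $a=\tilde a/\|\tilde a\|$ is Lipschitz. By the Cauchy–Schwarz inequality, $\sum a_kb_k\le\tau_{k_0}<1/2$. □

**Lemma 4.** *There is a map $\Gamma:[0,1]\times X\to O(H)$, Lipschitz for the operator norm, such that $\Gamma(0,x)=I$ and $\Gamma(1,x)=U(x)$.*

*Proof.* Write $H=\bigoplus_{k\ge0}H_k$ with all $H_k$ infinite-dimensional, and let $V_k$ be a linear isometry of $H$ onto $H_k$. For $U=U(x)$ put

$$b_k=\|(U-I)V_k\|_2\quad(k\ge1),\qquad V=\sum_{k\ge1}a_k(b)V_k .$$

By Lemma 2, $b\in\ell_2^+$ is a Lipschitz function of $x$. The $V_k$ have orthogonal ranges, so $V$ is an isometry which is Lipschitz in $x$ for the operator norm. Its range is orthogonal to $H_0$, and Lemma 3 gives $\|(U-I)V\|\le1/2$.

We join $U$ to $I$ by four successive paths of invertible operators.

(i) Follow $U-\lambda(U-I)VV^*$ for $0\le\lambda\le1$. The inverses have norm at most $2$. The endpoint $U_1$ satisfies $U_1V=V$.

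(ii) Put $N=VV_0^*-V_0V^*$. This operator is skew-symmetric, and $e^{\theta N}V_0=\cos\theta\,V_0+\sin\theta\,V$. Follow $e^{-\theta N}U_1e^{\theta N}$ for $0\le\theta\le\pi/2$. The endpoint $U_2$ is the identity on $H_0$.

(iii) With respect to $H_0^\perp\oplus H_0$,

$$U_2=\begin{pmatrix}Q&0\\P&I\end{pmatrix}.$$

The operator $Q$ is invertible, and $Q^{-1}$ is the corresponding corner of $U_2^{-1}$. Shrink $P$ linearly to zero.

(iv) Identify $H_0$, once and for all, with a countable sum of copies of $H_0^\perp$. We have reached $\operatorname{diag}(Q,I,I,\dots)$. Let $R_\theta$ be the rotation of $H_0^\perp\oplus H_0^\perp$ through the angle $\theta$. The path

$$\operatorname{diag}(Q,I)\,R_\theta\,\operatorname{diag}(I,Q^{-1})\,R_\theta^{-1},\qquad0\le\theta\le\pi/2,$$

joins $\operatorname{diag}(Q,Q^{-1})$ to the identity. Use it backwards, with $Q^{-1}$ in place of $Q$, on the pairs of summands $(2,3),(4,5),\dots$. This leads to $\operatorname{diag}(Q,Q^{-1},Q,Q^{-1},\dots)$. Then use it forwards on the pairs $(1,2),(3,4),\dots$ to reach $I$.

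Each path is jointly Lipschitz in its parameter and in $x$. All the operators involved, and their inverses, are uniformly bounded. On such operators the map $W\mapsto W(W^*W)^{-1/2}$ is Lipschitz, by the binomial series. It takes values in $O(H)$ and fixes orthogonal operators. Applying it to the concatenated path, traversed backwards, gives $\Gamma$. □

## 3. Main Results

We begin with the half-space $[0,\infty)\times H$.

**Theorem 1.** *There is a bi-Lipschitz bijection*

$$\Phi=(\Phi_1,\Phi_2):[0,\infty)\times H\to H\times H$$

*such that $\|\Phi_1(t,x)-x\|\le Ct$ and $\|\Phi_2(t,x)\|=t$. In particular, every closed half-space of $H$ is bi-Lipschitz equivalent to $H$.*

*Proof.* Put $E=X\oplus X$, with points $x=(x_0,x_1)$, and $M=(0,\infty)\times E$. The spaces $E$ and $R\oplus H$ are isometric to $H$. It therefore suffices to construct $\Phi$ from $[0,\infty)\times E$ onto $E\times(R\oplus H)$.

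(a) *A family of orthogonal operators at all scales.* Write $[s]=\min(1,\max(0,s))$. For integers $k$ and $t>0$ put

$$\lambda_k(t)=\big[4-2|\log_2t-2k|\big],\qquad \mu_k(t)=\big[\tfrac32-|\log_2t-2k|\big].$$

Then $\sum_k\mu_k=1$. At each $t$, at most one $\mu_k$ of each parity is nonzero, and $\mu_k(t)>0$ implies $\lambda_k(t)=1$.

For $i\in\{0,1\}$, choose $k\equiv i\pmod 2$ with $|\log_2t-2k|\le2$, and put

$$G_i(t,x)=\Gamma\big(\lambda_k(t),4^{-k}x_i\big),\qquad G=G_0G_1 .$$

If there are two such $k$, both give $G_i=I$. Since $t/4\le4^k\le4t$, Lemma 4 gives

$$\|G(t,x)-G(t',x')\|\le\frac Ct\big(|t-t'|+\|x-x'\|\big),\qquad t/2\le t'\le2t, \tag{6}$$

and the same estimate for $G_0$ and $G_1$.

Define linear maps $L(t,x):\mathfrak s\to E$ by

$$L(t,x)\Omega=\Big(\sum_{k\text{ even}}\mu_k(t)4^k\ell(4^{-k}x_0)\Omega,\ \ \sum_{k\text{ odd}}\mu_k(t)4^k\ell(4^{-k}x_1)(G_0^{-1}\Omega G_0)\Big).$$

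The functions $4^k\mu_k(t)$ are uniformly Lipschitz and bounded by $4t$. Hence Lemma 2 and (6) give, for $t/2\le t'\le2t$,

$$\|L(t,x)\|\le Ct,\qquad \|L(t,x)-L(t',x')\|\le C\big(|t-t'|+\|x-x'\|\big). \tag{7}$$

We claim that, for fixed $t$, along any $C^1$ curve $x(s)$,

$$\dot x=L(t,x)\Omega(s)\quad\Longrightarrow\quad \frac d{ds}G(t,x)=\Omega(s)\,G(t,x). \tag{8}$$

Let $\nu_i$ be the sum of the $\mu_k(t)$ of parity $i$. If $\nu_i=0$, then $x_i$ and $G_i$ are constant along the curve. If $\nu_i>0$, then $G_i=U(4^{-k}x_i)$ for the corresponding $k$. In both cases Lemma 2 yields

$$\dot G_0=\nu_0\,\Omega G_0,\qquad \dot G_1=\nu_1\,G_0^{-1}\Omega G_0G_1 .$$

Since $\nu_0+\nu_1=1$, this proves (8).

(b) *Admissible maps.* We consider subsets of $M\times Y$, where $Y$ is a point or the unit sphere of a Hilbert space. For $p=(t,x,y)$ and $p'=(t',x',y')$ put

$$d(p,p')=|t-t'|+\|x-x'\|+\min(t,t')\|y-y'\| .$$

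Call a map $f$ between two such subsets *admissible* if it has the form $f(t,x,y)=(t,\tilde x,\tilde y)$, with

$$\|\tilde x-x\|\le Ct,\qquad d(f(p),f(p'))\le C\,d(p,p'). \tag{9}$$

It is enough to check the second inequality for $t/2\le t'\le2t$. Otherwise $t+t'\le3|t-t'|$, and it follows from the first.

Compositions of admissible maps are admissible. We write $Z\sim Z'$ if there is an admissible bijection $Z\to Z'$ with an admissible inverse.

(c) *Deforming an equation.* Let $\Sigma$ be the unit sphere of $H\oplus H$. For Lipschitz maps $A,B:\Sigma\to S_H$ define

$$Z(A,B)=\{(t,x,\xi)\in M\times\Sigma:\ G(t,x)A(\xi)=B(\xi)\}.$$

We show that all these sets are equivalent in the sense of (b).

Let $\Omega_0:\Sigma\to\mathfrak s$ be bounded and Lipschitz. Let $\Omega(t,x,\xi)$ be either $\Omega_0(\xi)$ or $G(t,x)\Omega_0(\xi)G(t,x)^{-1}$. By (6) and (7), the field $W=L\Omega$ satisfies

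$$\|W(p)\|\le Ct,\qquad \|W(p)-W(p')\|\le C\,d(p,p')\quad(t/2\le t'\le2t).$$

Thus the equation $\dot x=W(t,x,\xi)$, with $t$ and $\xi$ fixed, has a global flow. By Gronwall's inequality, its maps at times $1$ and $-1$ satisfy (9). They are mutually inverse admissible bijections of $M\times\Sigma$.

By (8), the map at time $1$ changes the value of $G$ into

$$e^{\Omega_0(\xi)}G\quad\text{or}\quad Ge^{\Omega_0(\xi)},$$

according to the choice of $\Omega$.

Suppose that $B'$ is Lipschitz and $\|B-B'\|\le1$ on $\Sigma$. The first choice, with $\Omega_0=\Omega(B,B')$, together with (4), gives $Z(A,B)\sim Z(A,B')$. If $A'$ is Lipschitz and $\|A-A'\|\le1$, the second choice, with $\Omega_0=\Omega(A',A)$, gives $Z(A,B)\sim Z(A',B)$.

The maps $\xi\mapsto c(\frac jmA(\xi))$, $j=0,\dots,m$, lead from the constant $e=c(0)$ to $A$. For large $m$, consecutive maps differ by at most $1$. The same holds for $B$. After finitely many steps we obtain

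$$Z(A,B)\sim Z(e,e)\quad\text{for all Lipschitz }A,B. \tag{10}$$

(d) *Two special equations.* Let $J:H\oplus H\to H$ be a surjective linear isometry. The set $Z(J,e)$ is the graph of $\xi=J^{-1}G(t,x)^{-1}e$. Hence (6) gives

$$Z(J,e)\sim M. \tag{11}$$

Next write $\xi=(v,w)$, and take $A(\xi)=c(v)$ and $B(\xi)=c(w)$. The equation becomes

$$G\,c(v)=c(w),\qquad \|v\|^2+\|w\|^2=1. \tag{12}$$

For a solution of (12), define $\Psi_G(v,w)=(s,y)\in R\oplus H$ by

$$s=\|v\|^2-\|w\|^2,\qquad y=\begin{cases}2\|v\|\,w,&\|v\|\ge1/2,\\[2pt] 2\|w\|\,Gv,&\|w\|\ge1/2.\end{cases}$$

At least one case applies. When both apply, (3) and (12) give $Gv/\|v\|=w/\|w\|$, so the formulas agree. Also $s^2+\|y\|^2=1$.

Conversely, given $(s,y)\in S_{R\oplus H}$, put $\alpha=\sqrt{(1+s)/2}$ and $\beta=\sqrt{(1-s)/2}$, so that $\|y\|=2\alpha\beta$. Define

$$\begin{aligned}w&=\frac y{2\alpha},& v&=\alpha\,G^{-1}c(w),&&\text{if }\alpha\ge1/2,\\ v&=\frac{G^{-1}y}{2\beta},& w&=\beta\,G\,c(v),&&\text{if }\beta\ge1/2.\end{aligned}$$

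By (3), these formulas agree when both apply. They give a solution of (12), and they invert $\Psi_G$.

Each of the formulas for $\Psi_G$ and $\Psi_G^{-1}$ is jointly Lipschitz in $G$ and in the point of the sphere, on the region where it is used. On either sphere, two points at distance less than $1/5$ lie in a common region. For more distant points, boundedness of the image gives the Lipschitz estimate. Thus $\Psi_G$ and $\Psi_G^{-1}$ are jointly Lipschitz in $G$ and in their argument.

By (6), the bijection $(t,x,\xi)\mapsto(t,x,\Psi_{G(t,x)}(\xi))$ and its inverse are admissible. For this pair $A,B$ we therefore have

$$Z(A,B)\sim M\times S_{R\oplus H}. \tag{13}$$

(e) *Conclusion.* From (10), (11) and (13), $M\sim M\times S_{R\oplus H}$. Write this bijection as $(t,x)\mapsto(t,\tilde x,z)$, and put $\Phi(t,x)=(\tilde x,tz)$. For unit vectors $z,z'$,

$$\|tz-t'z'\|^2=(t-t')^2+tt'\|z-z'\|^2 .$$

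Hence $\|tz-t'z'\|$ is comparable, with absolute constants, to $|t-t'|+\min(t,t')\|z-z'\|$. It follows that $\Phi$ is a bi-Lipschitz bijection of $M$ onto $E\times((R\oplus H)\setminus\{0\})$.

Since $\|\tilde x-x\|\le Ct$, it extends continuously by $\Phi(0,x)=(x,0)$. The extension is bi-Lipschitz and onto, and it has the stated properties. □

Next we deduce the equivalence of the ball and the sphere.

**Theorem 2.** *We have $B_H\cong S_H$. Moreover,*

$$H\cong H\times S_H\cong H\times B_H\cong H\times[0,1].$$

*Proof.* Let $D$ be a closed half-space with $0$ on its boundary. By Theorem 1 there is a bi-Lipschitz bijection $f:D\to H$ with $f(0)=0$. Let $\pi:H\to S_{R\oplus H}$ be the inverse stereographic projection, so that

$$\|\pi(x)-\pi(y)\|=\frac{2\|x-y\|}{\sqrt{(1+\|x\|^2)(1+\|y\|^2)}}.$$

Since $\|f(x)\|$ is comparable to $\|x\|$, the map $\pi f\pi^{-1}$ is bi-Lipschitz on $\pi(D)$. It extends to the closures, and so maps a closed hemisphere onto $S_{R\oplus H}$.

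Every closed hemisphere is isometric to $\pi(B_H)$, and $\pi(B_H)\cong B_H$. Since $S_{R\oplus H}$ is isometric to $S_H$, we obtain $B_H\cong S_H$.

Restricting $\Phi$ to $t=1$ gives $H\cong H\times S_H$, and hence $H\cong H\times B_H$. By Remark 1(ii), $B_H\times[0,1]\cong B_H$. Therefore

$$H\times[0,1]\cong H\times B_H\times[0,1]\cong H\times B_H\cong H. \qquad\square$$

**Remark 2.** The symmetries of the sphere can now be transferred to the ball. Any point of $B_H$ can be sent to any other by a bi-Lipschitz bijection of $B_H$, with constants independent of the two points. The antipodal map gives a Lipschitz involution $j$ of $B_H$ with $\inf_u\|j(u)-u\|>0$. For the fixed point problem for Lipschitz involutions, see [4].

We now turn to the constraint sets of complementarity and box constrained problems. A *box* is a nonempty set $\{u\in\ell_2:u_k\in I_k\text{ for all }k\}$, where the $I_k$ are closed intervals, bounded or not.

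**Theorem 3.** *Every box $Q$ satisfies $Q\times H\cong H$. Moreover, $K\cong H$ in each of the following cases:*

*(i) $K$ is a box with infinitely many unbounded sides, for example $K=\ell_2^+$;*

*(ii) $K$ is the cone of nonnegative functions in $L_2(0,1)$;*

*(iii) $K\subseteq H$ is a nonempty closed convex set whose recession cone has nonempty interior.*

*Proof.* Translate the box so that it contains $0$. Each $I_k$ is a point, a line, a half-line or a segment. By Theorems 1 and 2, and by scaling in the case of a segment, $I_k\times H\cong H$ with constants independent of $k$. After a translation of the target, these equivalences fix the origin. Remark 1(iii) gives $Q\times\ell_2(H)\cong\ell_2(H)$, which is the first assertion.

(i) Again assume $0\in K$, and group the unbounded sides in pairs. By Remark 1(i), the product of each pair is equivalent to $I'\times R$ for some closed interval $I'$. The equivalences can be chosen to fix $0$ and to have common constants. Hence $K\cong Q\times\ell_2$ for a box $Q$, and the first assertion applies.

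(ii) Write $L_2(Y)$ for the square integrable functions on $(0,1)$ with values in $Y$. Splitting the interval shows that $L_2(R_+)$ is isometric to $L_2(R_+^2)$. By Remark 1 and Theorem 1,

$$L_2(R_+^2)\cong L_2(R_+)\times L_2(R)\cong L_2(R_+)\times L_2(H)=L_2(R_+\times H)\cong L_2(H)\cong H .$$

(iii) We may assume $K\ne H$. Let the recession cone contain the closed ball of radius $\varepsilon>0$ about a unit vector $e$. For $y\perp e$ put $\varphi(y)=\inf\{t:y+te\in K\}$.

If $y+te\in K$, then $y'+(t+\|y'-y\|/\varepsilon)e\in K$ for every $y'\perp e$. As $K$ is nonempty and different from $H$, it follows that $\varphi$ is finite and Lipschitz, and that $K$ is its epigraph. The bi-Lipschitz shear $y+te\mapsto y+(t-\varphi(y))e$ maps $K$ onto a half-space, and Theorem 1 applies. □

For each set $K$ in (i)–(iii), regarded as a subset of $H$, there is therefore an operator $h$ which satisfies (2) and has $h(H)=K$. It depends only on $K$. Given $F:K\to H$ and $\rho>0$, put $T=F\circ h$ and $g=I$. Let $P_K$ be the projection onto $K$, and define

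$$r(u)=h(u)-P_K[h(u)-\rho Tu],\qquad M_\rho(u)=\langle Tu,r(u)\rangle-\frac1{2\rho}\|r(u)\|^2 .$$

These functions are defined on all of $H$, although they use $F$ only on $K$. The classical estimates of Pang [10] and Fukushima [3] now hold with no constraint on $u$.

**Theorem 4.** *Let $K$ be as in Theorem 3(i), (ii) or (iii), and let $h,T,g$ be as above. Let $F$ be strongly monotone with constant $\alpha>0$ and Lipschitz continuous with constant $\beta$ on $K$. Then (1) has a unique solution $\bar u$, and $h(\bar u)$ solves VI$(F,K)$. For every $u\in H$,*

$$M_\rho(u)\ge\frac{\|r(u)\|^2}{2\rho},\qquad \frac{\|r(u)\|}{(2+\rho\beta)\delta}\le\|u-\bar u\|\le\frac{1+\rho\beta}{\rho\alpha\sigma}\|r(u)\| . \tag{14}$$

*Moreover, $M_\rho(\bar u)=0$, and $\bar u$ is the only local minimizer of $M_\rho$ on $H$.*

*Proof.* For small $s>0$ the map $x\mapsto P_K[x-sFx]$ is a contraction of $K$. Hence VI$(F,K)$ has a unique solution $\bar x$. Since $h:H\to K$ is bijective, $\bar u=h^{-1}(\bar x)$ is the unique solution of (1). Clearly $r(\bar u)=0$ and $M_\rho(\bar u)=0$.

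Put $x=h(u)$ and $r=r(u)$. The characterization of the projection gives

$$\langle\rho Fx-r,\ y-x+r\rangle\ge0,\quad\forall\, y\in K. \tag{15}$$

Taking $y=x$, we get $\rho\langle Fx,r\rangle\ge\|r\|^2$. This is the first inequality in (14).

Taking $y=\bar x$ in (15) and adding $\rho\langle F\bar x,x-r-\bar x\rangle\ge0$, we get

$$\rho\alpha\|x-\bar x\|^2\le(1+\rho\beta)\|r\|\,\|x-\bar x\| .$$

Since $P_K$ is nonexpansive, we also have $\|r\|\le(2+\rho\beta)\|x-\bar x\|$. Together with (2), these estimates prove (14).

Finally, $M_\rho(u)=\phi(x,Fx)$, where

$$\phi(x,a)=\frac\rho2\|a\|^2-\frac1{2\rho}\operatorname{dist}(x-\rho a,K)^2 .$$

This function has a Lipschitz gradient, which equals $(Fx-r/\rho,\ r)$ at $(x,Fx)$. The points $x_s=x-sr$, $0\le s\le1$, belong to $K$. Using $\rho\langle Fx,r\rangle\ge\|r\|^2$ and strong monotonicity, we obtain

$$\begin{aligned}\phi(x_s,Fx_s)-\phi(x,Fx)&=-s\langle Fx-r/\rho,r\rangle+\langle r,Fx_s-Fx\rangle+O(s^2)\\&\le-s\alpha\|r\|^2+O(s^2).\end{aligned}$$

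As $h^{-1}(x_s)\to u$ for $s\to0$, a local minimizer must have $r=0$. By (14) it equals $\bar u$. □

**Remark 3.** If $K\ne H$ has nonempty interior, the operator $h$ cannot be of class $C^1$. Suppose that it were. By (2), $\|Dh(u)v\|\ge\sigma\|v\|$, so $Dh(u)$ has closed range. If $h(u)$ is interior to $K$, the Lipschitz continuity of $h^{-1}$ shows that this range is dense. The set on which $Dh$ is invertible is thus nonempty. It is open, and it is closed because the inverses have norm at most $1/\sigma$. Hence it is all of $H$, and the inverse function theorem makes $K$ open, a contradiction.

We finish with the second question of the introduction.

**Theorem 5.** *There is a bi-Lipschitz bijection*

$$h:H\to\{v\in H:\|v\|\ge1\}$$

*such that $h(u)=u$ outside a bounded set.*

*Proof.* Fix a unit vector $e$ and put $D=\{u:\langle u,e\rangle\le1/2\}$. By Theorem 1 there is a bi-Lipschitz bijection $f:D\to H$ with $f(0)=0$. We first obtain such a bijection which is the identity near $0$, by the same infinite repetition as in Lemma 4.

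Let $N$ be a skew-symmetric operator on $H\oplus H$ which vanishes on the diagonal and satisfies $N^2=-I$ on its orthogonal complement. Then $e^{\pi N}(x,y)=(y,x)$. Choose a Lipschitz function $\theta$ on $[0,\infty)$ which equals $\pi$ near $0$ and vanishes on $[1/4,\infty)$, and put

$$\omega(z)=e^{\theta(\|z\|)N}z .$$

This map is Lipschitz and preserves norms. Its inverse is obtained by replacing $\theta$ with $-\theta$. It maps $D\times H$ onto itself. Hence

$$\Lambda=(f\times I)\circ\omega\circ(f\times I)^{-1}\circ\omega^{-1}$$

is a bi-Lipschitz bijection of $H\oplus H$. Near the origin, $\Lambda(x,y)=(f(x),f^{-1}(y))$.

By Remark 1(iii), the composition

$$\Xi=(\Lambda\times\Lambda\times\cdots)\circ(I\times\Lambda\times\Lambda\times\cdots)$$

is a bi-Lipschitz bijection of $\ell_2(H)$. Near the origin it coincides with $f\times I\times I\times\cdots$. Therefore $(f\times I\times\cdots)^{-1}\circ\Xi$ maps $\ell_2(H)$ onto the half-space of sequences whose first term lies in $D$, and it is the identity near $0$.

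Identifying $\ell_2(H)$ isometrically with $H$, we obtain a bi-Lipschitz bijection $\Theta:H\to D$ which is the identity near $0$.

Now use the inversion $u^*=u/\|u\|^2$, for which

$$\|u^*-v^*\|=\frac{\|u-v\|}{\|u\|\,\|v\|}.$$

It maps $D\setminus\{0\}$ onto $\{v\ne0:\|v-e\|\ge1\}$. Put $h_0(u)=(\Theta(u^*))^*$ for $u\ne0$, and $h_0(0)=0$.

Since $\|\Theta(u)\|$ is comparable to $\|u\|$, the displayed identity shows that $h_0$ is a bi-Lipschitz bijection of $H$ onto $\{v:\|v-e\|\ge1\}$. It is the identity for large $\|u\|$. The operator $h(u)=h_0(u+e)-e$ has the required properties. □

With this $h$, take $K=H$, $g=I$ and $T=h$ in (1). Then $h$ satisfies (2), and $T$ is strongly $h$-monotone and $h$-Lipschitz continuous in the sense of [12], with both constants equal to $1$. All three operators are the identity outside a bounded set. Yet (1) has no solution, because it requires $Tu=0$, whereas $\|Tu\|\ge1$ for every $u\in H$.
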